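# Direction Preservation with a Shared Matrix Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

Block number formats store low-precision elements together with one real scale. Quantization methods for machine learning increasingly go further and fit a whole linear transform to the data. This work asks how well the direction of an $n\times k$ block can be preserved, in the worst case, when its elements come from a finite alphabet $A$ and its scale is an arbitrary $k\times k$ matrix.

The question is answered with a sharp constant. Put $L=\ln(n/k)$ and $\mu=\min\{k,L\}$. As $\mu\to\infty$, the squared cosine of the worst-case angle is
$$(d(A)+o(1))\,\frac{\ln\mu}{L},$$
where $d(A)$ is the dimension of the span of $A-A$ over the rationals. This holds for every algebraic alphabet and for almost every real alphabet. It holds for all alphabets if $n$ is large enough in terms of $k$.

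To leading order, therefore, precision and dynamic range play no role. Every fixed-point or floating-point format has the same constant as a single sign bit. An explicit $b$-bit alphabet is better by a factor of $2^b-1$, and data-dependent lookup tables cannot improve on it.

## I. Introduction

Machine learning systems save memory and energy by storing tensors in very narrow number formats. These formats are usable because many elements share a scale that is kept at higher precision. The elements then need only describe a direction.

Zadeh and Constantinides [1] studied how well they can do so. For a fixed alphabet, they showed that some direction in $\mathbb R^n$ has cosine $O(1/\sqrt{\ln n})$ with every codeword. They also showed that well-chosen alphabets beat floating-point by a constant factor, which comes from spacing the levels more widely.

Current practice often shares more than a scalar. A matrix is multiplied by a rotation [2] or a general invertible matrix [3], learned from the data, and only then rounded. The stored approximation has the form $XB$, where $X\in A^{n\times k}$ and $B$ is a real $k\times k$ matrix. This raises the question of *which scalar formats preserve direction best when the shared scale is a matrix*.

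The answer is decided by an arithmetic property of the alphabet. The contributions are as follows:

1. An information-theoretic bound on the directional coverage obtainable with any matrix scale, valid even when the alphabet is fitted to the data.
2. A construction with the same leading constant, which is the rational dimension of the alphabet.
3. The exact asymptotic gap between the standard formats and optimal alphabets, together with an explicit asymptotically optimal alphabet.
4. Proofs that learned rotations give no worst-case gain, and that for the standard formats the full gain requires ill-conditioned matrices.

## II. Background and Related Work

### A. Directional coverage of product codes

The covering objective $F_n(A)$ of [1] is the largest angle between a vector in $\mathbb R^n$ and its nearest nonzero vector in $A^n$. With $H_n$ the harmonic number, [1, Corollary 1] gives
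$$\cos F_n(A)\le 2\sqrt{\lfloor |A|/2\rfloor/H_n}.\tag{1}$$
The hard direction is the *harmonic witness*, whose coordinates are proportional to $i^{-1/2}$. The constructions in [1] are analyzed by integrating over scales. Both ideas are used here. As in [1], the *standard formats* are two's complement, fixed-point and floating-point.

### B. Transforms before quantization

Transform-based quantization is surveyed in [4]. Sao *et al.* [5] bound the error of dithered quantization of matrix products over a class of product-preserving transforms. Worst-case lower bounds for entrywise low-rank scaling appear in [6]. Factorizations $XB$ with binary $X$ have been studied algorithmically [7]. We know of no earlier determination of the covering radius of the set of all products $XB$.

### C. Coin weighing and adder channels

Our construction uses the triangular structure of the coin-weighing schemes of Lindström [8] and Cantor and Mills [9], in the Fourier form of Bshouty [10]. Related constructions of Håstad [11] and Alon and Vũ [12] show that binary matrices of order $\nu$ can encode ratios as large as $\nu^{(1/2+o(1))\nu}$. We extend this mechanism to real alphabets.

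Our converse starts from the fact, used by Erdős and Rényi [13], that a sum of independent bounded integer vectors has small entropy. Its many thin layers resemble rate splitting for multiple-access channels [14]. Rational independence is also known to govern the degrees of freedom of interference channels [15].

## III. Definitions

Norms and inner products are Euclidean for vectors and Frobenius for matrices. The orthogonal projection onto the column span of $X$ is $\Pi_X$. An alphabet is a finite set $A\subset\mathbb R$ with $|A|\ge2$. Throughout,
$$L:=\ln(n/k),\qquad \mu:=\min\{k,L\}.$$
Unless stated otherwise, estimates are for $\mu\to\infty$ and are uniform in $n$ and $k$. Implied constants may depend on the alphabet and on parameters declared fixed.

**Definition 1 (Matrix-scaled covering objective).** Let
$$F_{n,k}(A):=\sup_{M\in\mathbb R^{n\times k}\setminus\{0\}}\ \inf\left\{\angle(M,XB):X\in A^{n\times k},\ B\in\mathbb R^{k\times k},\ XB\ne0\right\}.$$
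Let $w_{n,k,q}$ be the infimum of $F_{n,k}(A)$ over alphabets of size $q$.

If $A=-A$, then $F_{n,1}(A)=F_n(A)$. Requiring $B$ to be invertible does not change the infimum. As in [1], the scale is not charged to the bit budget.

**Remark 1 (Projection form).** Optimizing over $B$ gives
$$\cos^2F_{n,k}(A)=\min_{\|M\|=1}\ \max_{X\in A^{n\times k}}\|\Pi_XM\|^2.\tag{2}$$

**Definition 2 (Rational dimension).** Let
$$d(A):=\dim_{\mathbb Q}\operatorname{span}_{\mathbb Q}(A-A),$$
so that $1\le d(A)\le|A|-1$.

**Definition 3 (Diophantine alphabets).** Let $\Sigma_t$ be the set of sums of $t$ elements of $A$, with repetition allowed and $\Sigma_0=\{0\}$. Let $\delta_A(t)$ be the least positive element of $\Sigma_t-\Sigma_t$. The alphabet is *Diophantine* if, for some $C$, we have $\delta_A(t)\ge t^{-C}$ for all $t\ge2$.

**Remark 2 (Examples).** Elements of $\Sigma_t-\Sigma_t$ are integer combinations of $A$ with coefficients in $[-t,t]$. Every alphabet of algebraic numbers is therefore Diophantine, by Liouville's inequality. This includes all standard formats. Almost every alphabet of a given size is Diophantine, by the Borel–Cantelli lemma. Both this property and $d(A)$ are invariant under invertible affine maps of $\mathbb R$.

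**Definition 4 (Gain profile).** A *codebook* is a finite set $\mathcal C\subset\mathbb R^k$ containing $0$. For a standard Gaussian vector $g\in\mathbb R^k$, put
$$\psi_{\mathcal C}(v):=\max_{z\in\mathcal C}\left(2\langle v,z\rangle-\|z\|^2\right),\qquad G_{\mathcal C}(\sigma):=\sigma^{-2}\,\mathbb E\,\psi_{\mathcal C}(\sigma g),$$
$$\Gamma(\mathcal C):=\sup_{a>0}\int_a^{ae^{L/2}}G_{\mathcal C}(\sigma)\,\frac{d\sigma}{\sigma}.$$
For $\Omega\subset(0,\infty)$, write $\operatorname{len}\Omega:=\int_\Omega d\sigma/\sigma$.

Thus $\psi_{\mathcal C}(v)=\|v\|^2-\operatorname{dist}(v,\mathcal C)^2$ is the energy of $v$ that the codebook captures. Dilating $\mathcal C$ does not change $\Gamma(\mathcal C)$.

## IV. Rotations and column scales

The simplest matrix scales can be analyzed exactly.

**Lemma 1 (Rotations give no gain).** *Let $A=-A$. If $B$ in Definition 1 is restricted to the form $DO$, with $D$ diagonal and $O$ orthogonal, then the covering objective equals $F_n(A)$ for every $k$.*

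*Proof.* Taking $O=I$ and treating the columns separately achieves relative error at most $\sin F_n(A)$. Conversely, let $u$ attain $F_n(A)$ and put $M=ue_1^\top$. Then $\|M-XDO\|=\|MO^\top-XD\|$. Every column of $MO^\top$ is a multiple of $u$, so its error is at least $\sin F_n(A)$ times its norm. ∎

Learned rotations are therefore still subject to (1). The next two sections show that general matrices do better by an unbounded factor, and determine their performance.

## V. A Gaussian harmonic witness

For $B\in\mathbb R^{p\times k}$ and an integer $h\ge1$, write
$$\mathcal C_B:=\{B^\top x:\ x\in\mathbb Z^p,\ \|x\|_\infty\le h\}.$$
The main tool limits the total gain of such a codebook across scales, whatever $B$ is.

**Lemma 2 (Superposition inequality).** *Let $0<\eta\le1/2$, and let $\Omega$ be a measurable subset of a compact subinterval of $(0,\infty)$. Then*
$$\int_\Omega G_{\mathcal C_B}(\sigma)\frac{d\sigma}{\sigma}\le(1+\eta)\,\frac p2\,\ln\!\left(19h^2\left(1+\frac{2\operatorname{len}\Omega}{\eta}\right)\right).$$

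*Proof.* See Appendix A.

The proof encodes independent Gaussian vectors at many scales and adds their codewords. The sum retains information about every scale. However, it is a linear image of an integer vector with small entries, so its entropy is small.

We apply this to a random matrix whose $i$th row is Gaussian with variance $1/i$ per entry. The first rows are omitted, since a matrix scale can fit about $k$ rows exactly.

**Theorem 1 (Integer spans).** *Fix integers $d,h\ge1$. There is $U\in\mathbb R^{n\times k}$ with orthonormal columns such that*
$$\frac1k\|\Pi_NU\|^2\le\frac{d\ln\mu+O(\ln\ln\mu)}{L}$$
*for every $n\times(dk+1)$ integer matrix $N$ with entries in $[-h,h]$.*

*Proof.* See Appendix B.

**Corollary 1 (Alphabets and lookup tables).**

*(i) Every alphabet satisfies $L\cos^2F_{n,k}(A)\le d(A)\ln\mu+O(\ln\ln\mu)$.*

*(ii) Fix $q\ge2$. The same bound holds with $q-1$ in place of $d(A)$ if $X$ in (2) ranges over all real matrices with at most $q$ distinct values in each column.*

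*Proof.* For (i), fix $a_0\in A$. The group generated by $A-a_0$ is free abelian of rank $d=d(A)$. Choose a basis $\theta_1,\dots,\theta_d$. Every $X\in A^{n\times k}$ can be written as
$$X=a_0\mathbf 1\mathbf 1^\top+\theta_1N_1+\dots+\theta_dN_d,$$
where the $N_j$ are integer matrices with entries bounded in terms of $A$. The column span of $X$ lies in that of $[\mathbf 1,N_1,\dots,N_d]$. Now apply Theorem 1 and take $M=U/\sqrt k$ in (2).

For (ii), each column lies in the span of $\mathbf 1$ and $q-1$ indicator vectors. Apply Theorem 1 with $d=q-1$ and $h=1$. ∎

## VI. A matching construction

The construction combines $\nu$ stored elements into a single real number by a linear map. The resulting format is accurate over a very large set of magnitudes.

**Lemma 3 (A linear format of large range).** *Suppose $\{0,1\}\subset A\subset[0,1]$, and let $\nu=2^m$ with $m\ge2$. Put*
$$\Lambda:=\nu\ln\bigl(4m\nu/\delta_A(\nu)\bigr).$$
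*There are a linear map $\ell:\mathbb R^\nu\to\mathbb R$ and a finite union of intervals $\Omega\subset[1,e^\Lambda]$ such that*
$$\operatorname{len}\Omega\ge\nu\left(\tfrac12d(A)\ln\nu-O(\ln m)\right),$$
*and every real $y$ with $|y|\in\Omega$ lies within $|y|/m$ of $\ell(A^\nu)$.*

*Proof.* See Appendix C.

A matrix is encoded by storing about $k/\nu$ random combinations of its columns in this format. The relevant magnitudes occupy a logarithmic range of about $L/2$. Each stored combination therefore retains about a fraction $d(A)\nu\ln\nu/L$ of its energy. The width $\nu$ can be taken nearly as large as $\mu$.

**Theorem 2 (Achievable coverage).** *Every Diophantine alphabet satisfies*
$$L\cos^2F_{n,k}(A)\ge d(A)\ln\mu-O(\ln\ln\mu).$$
*For an arbitrary alphabet, the same holds when $n$ exceeds a threshold depending on $A$ and $k$.*

*Proof.* See Appendix C.

## VII. Separation among alphabets

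The two bounds now combine to give the main result.

**Theorem 3 (Rational dimension law).** *For every Diophantine alphabet,*
$$\cos^2F_{n,k}(A)=\frac{d(A)\ln\mu+O(\ln\ln\mu)}{\ln(n/k)},\qquad \mu=\min\{k,\ln(n/k)\}\to\infty.$$
*For an arbitrary alphabet, the same holds when $n$ exceeds a threshold depending on $A$ and $k$.*

*Proof.* Combine Corollary 1(i) and Theorem 2. ∎

**Remark 3 (Subspaces).** The witness in Theorem 1 has orthonormal columns. The same formula therefore holds for $\min_E\max_X\frac1k\operatorname{tr}(\Pi_E\Pi_X)$, where $E$ ranges over the $k$-dimensional subspaces of $\mathbb R^n$. This measures how well spans of $k$ vectors from $A^n$ cover the Grassmannian, by the mean squared cosine of the principal angles.

**Corollary 2 (Optimal and standard formats).** *For fixed $q\ge2$,*
$$L\cos^2w_{n,k,q}=(q-1)\ln\mu+O(\ln\ln\mu),$$
*and the alphabet $A_q=\{0\}\cup\{2^{j/(q-1)}:0\le j\le q-2\}$ satisfies the same estimate. For every standard $b$-bit format $\Phi$,*
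$$\frac{\cos^2w_{n,k,2^b}}{\cos^2F_{n,k}(\Phi)}\longrightarrow 2^b-1.$$

*Proof.* Corollary 1(ii) bounds all $q$-element alphabets at once. The alphabet $A_q$ is algebraic, and $d(A_q)=q-1$ because $x^{q-1}-2$ is irreducible over $\mathbb Q$. A standard format is rational, so $d(\Phi)=1$. Apply Theorem 3 to both. ∎

**Remark 4 (Four bits).** The following table lists some values of the leading constant.

| Alphabet | $d(A)$ |
|---|---|
| Sign bit $\{-1,1\}$ | 1 |
| INT4, E2M1, E3M0 | 1 |
| Logarithmic, $\{0\}\cup\{\pm2^{j/2}:0\le j\le6\}$ | 2 |
| Logarithmic, $\{0\}\cup\{\pm2^{j/4}:0\le j\le6\}$ | 4 |
| $A_{16}$ | 15 |

With a scalar scale, the gap in squared cosine certified in [1] is $7/3$ at four bits and below $3$ at every bit-width. With a matrix scale, the four-bit gap is exactly $15$.

The scales used in Theorem 2 are singular. For the standard formats, poor conditioning is unavoidable.

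**Theorem 4 (Bounded condition number).** *Fix a standard format, and restrict $B$ in Definition 1 to have condition number at most $K$, where $K\le n/k$. As $K\to\infty$, uniformly in $n$ and $k$, the squared cosine of the covering objective is at most*
$$\frac{\ln\ln K+O(\ln\ln\ln K)}{L}.$$

*Proof.* See Appendix D.

For these formats, attaining the constant in Theorem 3 thus requires $K\ge\exp(\mu^{1-o(1)})$.

## VIII. Summary of results

A learned rotation with column scales leaves the covering objective of a sign-symmetric alphabet unchanged. A general matrix scale changes it in three ways. The dimension $n$ is replaced by the aspect ratio $n/k$. The squared cosine gains a factor $\ln\mu$. Finally, the leading constant becomes the rational dimension of the alphabet.

No matrix scale removes the obstruction of [1]. The worst-case angle still tends to $\pi/2$ as $\mu\to\infty$, even with a separate lookup table for every column.

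## IX. Conclusion

This work determined the worst-case directional coverage of product codes with a shared matrix scale. All standard formats have the smallest possible leading constant, and a fixed algebraic alphabet has the largest possible for its size.

These are asymptotic statements for fixed alphabets and a single shared matrix. Convergence is slow, so they do not rank formats at present hardware block sizes. It remains open whether Theorem 3 holds for non-Diophantine alphabets without the threshold on $n$.

## Appendix A. The superposition inequality

Entropies are in nats. Two standard facts are needed. First, an integer random variable of variance $v$ has entropy at most $\frac12\ln(2\pi e(v+1/12))$ [16]. Second, for a standard Gaussian vector $g$, a finitely valued random vector $Z$ and $t\in\mathbb R$,
$$I(g;Z)\ge t\,\mathbb E\langle g,Z\rangle-\tfrac{t^2}{2}\,\mathbb E\|Z\|^2.\tag{3}$$
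This follows by applying $D(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$ to the law of $g$ given $Z=z$, with $f(g)=t\langle g,z\rangle$, and averaging over $z$.

**Proof of Lemma 2.** Write $G=G_{\mathcal C_B}$. Consider scales $\sigma_1<\dots<\sigma_J$ with $\sigma_j^2\le(1-\eta)\sigma_{j+1}^2$, and independent standard Gaussian vectors $g_1,\dots,g_J$.

Choose a label $x_j\in\{-h,\dots,h\}^p$ so that $z_j=B^\top x_j$ attains $\psi_{\mathcal C_B}(\sigma_jg_j)$. The label set is symmetric, so $x_j$ can be taken to be an odd measurable function of $g_j$, up to a null set. Then $x_j$ and $z_j$ have mean zero.

Put $Z_j=z_1+\dots+z_j$ and $Z_0=0$. By independence, $H(Z_j\mid g_j)=H(Z_{j-1})$. Inequality (3) with $t=\eta/\sigma_j$ gives
$$H(Z_j)-H(Z_{j-1})=I(g_j;Z_j)\ge\frac{\eta}{\sigma_j}\mathbb E\langle g_j,z_j\rangle-\frac{\eta^2}{2\sigma_j^2}\sum_{i\le j}\mathbb E\|z_i\|^2.$$
Sum over $j$ and use $\sum_{j\ge i}\sigma_j^{-2}\le\sigma_i^{-2}/\eta$. This yields
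$$H(Z_J)\ge\frac\eta2\sum_j\mathbb E\left[\frac{2\langle g_j,z_j\rangle}{\sigma_j}-\frac{\|z_j\|^2}{\sigma_j^2}\right]=\frac\eta2\sum_jG(\sigma_j).$$
On the other hand, $Z_J$ is a function of $\sum_jx_j$. That vector has $p$ integer coordinates, each of variance at most $h^2J$. Since $2\pi e<19$,
$$\eta\sum_{j=1}^JG(\sigma_j)\le p\ln\bigl(19h^2(1+J)\bigr).\tag{4}$$

Now let $\Delta=-\frac12\ln(1-\eta)$, so that $\eta/2\le\Delta\le\eta(1+\eta)/2$. Take $u$ uniform in $[0,\Delta)$, and apply (4) to the points of $\{e^{u+j\Delta}:j\in\mathbb Z\}$ that lie in $\Omega$. Then
$$\mathbb E_uJ=\frac{\operatorname{len}\Omega}{\Delta},\qquad \Delta\,\mathbb E_u\sum_jG(\sigma_j)=\int_\Omega G(\sigma)\frac{d\sigma}{\sigma}.$$
Jensen's inequality completes the proof. ∎

When $k<L$, we also need the fact that a codebook is useful at only about $k$ scales. The subset-sum count below is of the kind used in [17].

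**Lemma A1 (Total gain).** *Fix $d,h\ge1$ and let $p=dk+1$. Uniformly in $B\in\mathbb R^{p\times k}$,*
$$\Gamma(\mathcal C_B)\le\tfrac k2\bigl(d\ln\mu+O(\ln\ln\mu)\bigr).$$

*Proof.* We may assume $B\ne0$. Suppose the nonzero codeword norms meet exactly $J_0$ of the intervals $[2^j,2^{j+1})$. Using only indices of the more frequent parity, select $J\ge J_0/2$ nonzero codewords, each more than twice as long as the previous one.

Their $2^J$ subset sums are distinct, and hence so are the subset sums of their labels. Thus $2^J\le(2hJ+1)^p$, which gives $J_0=O(k\ln k)$.

Let $\rho(\sigma)$ be the distance, on the logarithmic axis, from $\sigma$ to the union of the occupied intervals. A nonzero codeword $z$ with $t=\|z\|/\sigma$ has $|\ln t|\ge\rho(\sigma)$. Its normalized gain is at most
$$2\|g\|t-t^2\le\min\{2\|g\|t,\ 2\|g\|^3/t\}.$$
For the second bound, note that the left side never exceeds $\|g\|^2$ and is positive only if $t<2\|g\|$. Using $\mathbb E\|g\|^4\le3k^2$, we obtain
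$$G_{\mathcal C_B}(\sigma)\le2\,\mathbb E(\|g\|+\|g\|^3)\,e^{-\rho(\sigma)}\le7k^{3/2}e^{-\rho(\sigma)}.$$

Put $\rho_0=\ln(k^{3/2}J_0)$. The scales with $\rho>\rho_0$ contribute at most $7k^{3/2}\cdot2J_0e^{-\rho_0}=14$ to the integral. The remaining scales have logarithmic length at most $J_0(1+2\rho_0)=O(k\ln^2k)$.

Within an interval of logarithmic length $L/2$, the remaining scales therefore have length $O(\mu\ln^2\mu)$. Apply Lemma 2 to them with $\eta=1/\ln\mu$. ∎

## Appendix B. The Gaussian harmonic witness

The scale $B$ is chosen after the data are seen, so a union bound over codebooks is needed. A direct net of matrices is not available, because $B$ can be arbitrarily large while $NB$ stays bounded. Instead, we describe $B$ through a few rows of $N$ and $NB$. The row selection is the greedy deletion argument of [18].

**Lemma B1 (Few codebooks suffice).** *Fix $d,h\ge1$, let $p=dk+1$, and let $L$ be large. There is a set $\mathcal B\subset\mathbb R^{p\times k}$ of size $\exp(O(k^2L))$ with the following property. Whenever $N\in\{-h,\dots,h\}^{n\times p}$ and $\|NB\|=1$, some $B'\in\mathcal B$ satisfies $\|NB'-NB\|\le1/L$.*

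*Proof.* Write $N=QC$, where $Q$ has $r\le p$ orthonormal columns and $C$ has full row rank. Let $q_i$ denote the rows of $Q$, and let a subscript $I$ denote restriction to a set of rows.

Suppose $|I|=s>r$ and $W=(Q_I^\top Q_I)^{-1}$ exists. By the Sherman–Morrison formula, deleting row $i$ increases $\operatorname{tr}W$ by
$$\frac{\|Wq_i\|^2}{1-q_i^\top Wq_i},$$
provided the denominator is positive. Over $i\in I$, the numerators sum to $\operatorname{tr}W$, and the denominators are nonnegative and sum to $s-r$. Some deletion therefore preserves the rank and multiplies the trace by at most $(s-r+1)/(s-r)$.

Starting from all $n$ rows, we reach a set $I$ of size $2p$ for which the pseudoinverse satisfies
$$\|Q_I^+\|^2=\operatorname{tr}(Q_I^\top Q_I)^{-1}\le r\,\frac{n-r+1}{2p-r+1}\le n.$$

Let $\tau=1/(L\sqrt{kn})$. Round each entry of $N_IB$, independently and without bias, to an adjacent multiple of $\tau$. Write the result as $R=N_IB+E$, and set $B'=N_I^+R$. Since $NN_I^+=QQ_I^+$, we have $NB'-NB=QQ_I^+E$. Hence
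$$\mathbb E\|NB'-NB\|^2\le\tau^2kn=L^{-2},$$
and some rounding achieves the required accuracy.

It remains to count the pairs $(N_I,R)$, which determine $B'$. There are at most $(2h+1)^{2p^2}$ possibilities for $N_I$. The integer array $R/\tau$ has $D=2pk\ge k^2$ entries. Its entrywise $\ell_1$ norm is at most $\sqrt D/\tau+D\le Dt$, where $t=\lceil1+Le^{L/2}\rceil$. The number of such arrays is at most
$$2^D\binom{Dt+D}{D}\le(2e(t+1))^D=\exp(O(k^2L)).\qquad∎$$

The next lemma turns bounds on total gain into a single hard matrix.

**Lemma B2 (Witness).** *Fix $C_0$, and let $0<\beta\le C_0\ln L$. Let $\mathfrak F$ be a family of at most $\exp(C_0k^2L)$ codebooks, each with $\Gamma(\mathcal C)\le\beta k/2$. Let $\mathcal K$ be a set of $n\times k$ matrices of norm one. Suppose each $Y\in\mathcal K$ is within $1/L$ of a matrix whose rows all belong to one member of $\mathfrak F$.*

*If $L$ is large in terms of $C_0$, there is $U\in\mathbb R^{n\times k}$ with orthonormal columns such that*
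$$\langle U,Y\rangle\le\sqrt{k(\beta+1)/L}\qquad\text{for all }Y\in\mathcal K.$$

*Proof.* Put $n_0=\lceil kL^2\rceil$ and
$$V=H_n-H_{n_0}=L-2\ln L+O(1).$$
Let $M$ have rows $M_i=g_i/\sqrt i$ for $n_0<i\le n$, with independent standard Gaussian vectors $g_i$. Let its other rows be zero. For $\mathcal C\in\mathfrak F$, define
$$f_{\mathcal C}=\max\{\langle M,Y'\rangle:\ \text{all rows of }Y'\text{ lie in }\mathcal C,\ \|Y'\|\le1+1/L\}.$$

*One codebook.* Let $\lambda>0$. The function $\sigma\mapsto\psi_{\lambda\mathcal C}(\sigma g)$ is convex, nonnegative and zero at zero, so it is nondecreasing for $\sigma\ge0$. Therefore
$$\mathbb E\sum_i\psi_{\lambda\mathcal C}(M_i)\le\int_{n_0}^nG_{\lambda\mathcal C}(t^{-1/2})\frac{dt}{t}\le2\Gamma(\mathcal C)\le\beta k.$$
By the definition of $\psi$,
$$2\lambda f_{\mathcal C}\le\sum_i\psi_{\lambda\mathcal C}(M_i)+\lambda^2(1+1/L)^2.$$
Taking expectations and optimizing over $\lambda$ gives $\mathbb Ef_{\mathcal C}\le(1+1/L)\sqrt{\beta k}$.

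*All codebooks.* A $c$-Lipschitz function $f$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2c^2/2}$ [19, Theorem 5.5]. Each $f_{\mathcal C}$ is $2/\sqrt{n_0}$-Lipschitz in $(g_i)$. Passing to the maximum therefore adds at most $2\sqrt{2\ln|\mathfrak F|/n_0}$ to the expectation, so
$$\mathbb E\max_{\mathcal C\in\mathfrak F}f_{\mathcal C}\le(1+1/L)\sqrt{\beta k}+O(\sqrt{k/L}).\tag{5}$$

*Orthonormal columns.* Almost surely $M$ has rank $k$. Put $U=M(M^\top M)^{-1/2}$. Each singular value $s$ of $M$ satisfies $(s-\sqrt V)^2\le(s^2-V)^2/V$. Since $\mathbb E\|gg^\top-I\|^2=k(k+1)$,
$$\mathbb E\|M-\sqrt VU\|^2\le\frac{\mathbb E\|M^\top M-VI\|^2}{V}=\frac{k(k+1)}V\sum_{i=n_0+1}^n\frac1{i^2}\le\frac{2k}{L^2V}.\tag{6}$$

Replacing $Y\in\mathcal K$ by its approximant gives
$$\sqrt V\langle U,Y\rangle\le\max_{\mathcal C}f_{\mathcal C}+2\|M-\sqrt VU\|+\sqrt{kV}/L.$$
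The right side does not depend on $Y$. By (5) and (6), some realization satisfies
$$\sqrt{L/k}\,\langle U,Y\rangle\le\sqrt\beta+O(L^{-1/2})\qquad\text{for all }Y\in\mathcal K.$$
Since $\beta\le C_0\ln L$, this is at most $\sqrt{\beta+1}$ for large $L$. ∎

**Proof of Theorem 1.** Let $\mathcal K$ consist of all products $NB$ of norm one. Let $\mathfrak F=\{\mathcal C_{B'}:B'\in\mathcal B\}$, with $\mathcal B$ from Lemma B1. By Lemma A1, Lemma B2 applies with $\beta=d\ln\mu+O(\ln\ln\mu)$. For $N\ne0$, the norm $\|\Pi_NU\|$ is the maximum of $\langle U,NB\rangle$ subject to $\|NB\|=1$, and the theorem follows. ∎

## Appendix C. The matching construction

We first show that any large set of reals has differences at many scales. This is how the rational dimension enters.

**Lemma C1 (Occupied scales).** *Let $P\subset\mathbb R$ be finite and nonempty, and let $m\ge2$ be an integer. Let $\mathcal J$ be the set of integers $j$ for which $P-P$ meets $[m^j,m^{j+1})$. Then $|P|\le m^{|\mathcal J|}$.*

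*Proof.* A subset of $P$ of diameter less than $m^{j+1}$ splits into at most $m$ subsets of diameter less than $m^j$. If $j\notin\mathcal J$, no split is needed, because the diameter is itself a difference. Begin with large $j$ and descend until all parts are singletons. ∎

**Proof of Lemma 3.** Write $d=d(A)$ and $\delta=\delta_A(\nu)\le1$. Identify $\mathbb R^\nu$ with the functions on $\{\pm1\}^m$, with Fourier coefficients
$$\hat f(S)=2^{-m}\sum_\xi f(\xi)\prod_{a\in S}\xi_a.$$
List the subsets of $\{1,\dots,m\}$ as $S_1,\dots,S_\nu$ in nondecreasing order of size.

*Counting scales.* Put $s_i=\lfloor2^{|S_i|-1}/m^3\rfloor$ and $P_i=\Sigma_{s_i}$. Let $\mathcal J_i$ be the set associated with $P_i$ in Lemma C1. The alphabet contains $0$ and $d$ rationally independent elements, so
$$|P_i|\ge\binom{s_i+d}{d}\ge\frac{(s_i+1)^d}{d!}\ge\frac1{d!}\left(\frac{2^{|S_i|-1}}{m^3}\right)^d.$$
The average of $|S_i|$ is $m/2$. Lemma C1 therefore gives
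$$\sum_{i=1}^\nu|\mathcal J_i|\ln m\ge\nu\left(\tfrac d2\ln\nu-O(\ln m)\right).\tag{7}$$

*The linear map.* Let $D$ be the least integer with $m^D\ge4\nu/\delta$, and define
$$\ell(f)=\sum_{i=1}^\nu m^{Di}\,2^{|S_i|}\hat f(S_i),\qquad \Omega=\bigcup_{i=1}^\nu\bigcup_{j\in\mathcal J_i}[m^{Di+j+2},m^{Di+j+3}).$$
Since $P_i\subset\Sigma_\nu\cap[0,s_i]$, every $j\in\mathcal J_i$ satisfies $\delta<m^{j+1}\le\nu$. Any two such indices thus differ by less than $D$.

It follows that the intervals forming $\Omega$ are disjoint, so $\operatorname{len}\Omega$ equals the left side of (7). They also lie in one interval of logarithmic length $D\nu\ln m\le\Lambda$.

*Accuracy.* Suppose $m^{Di+j+2}\le|y|<m^{Di+j+3}$ with $j\in\mathcal J_i$. Choose $v\in(P_i-P_i)\cap[m^j,m^{j+1})$, and let $t$ be an integer nearest to $ym^{-Di}/v$. Then
$$|t|\le m^3,\qquad |y-m^{Di}tv|\le\tfrac12m^{Di+j+1}.$$
We have $|t|s_i\le2^{|S_i|-1}$. After padding with zeros, $tv$ is therefore the difference of two sums, each of exactly $2^{|S_i|-1}$ elements of $A$.

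Assign the terms of the first sum to the points of $\{\pm1\}^{S_i}$ with coordinate product $+1$. Assign the terms of the second to the points with product $-1$. This defines $f\in A^\nu$, depending only on the coordinates in $S_i$, with $2^{|S_i|}\hat f(S_i)=tv$.

For $i'>i$ we have $S_{i'}\not\subseteq S_i$, so $\hat f(S_{i'})=0$. Since $|\hat f|\le1$, the terms with $i'<i$ contribute at most
$$2\nu m^{D(i-1)}\le\tfrac12\delta m^{Di}\le\tfrac12m^{Di+j+1}$$
in absolute value. Hence $|y-\ell(f)|\le m^{Di+j+1}\le|y|/m$. Finally, rescale $\ell$ and $\Omega$ together so that $\Omega\subset[1,e^\Lambda]$. ∎

**Proof of Theorem 2.** Reserve one column of $X$ for a nonzero constant vector. Its span then contains $\mathbf 1$, so in the other columns we may replace $A$ by any invertible affine image. We may thus assume $\{0,1\}\subset A\subset[0,1]$.

*Parameters.* Put $\varepsilon=1/\ln\mu$, and let $\nu=2^m$ be the largest power of two not exceeding $\varepsilon^2\mu$. Take $\ell,\Omega,\Lambda$ from Lemma 3. Then
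$$\Lambda=O(\varepsilon L).\tag{8}$$
For Diophantine $A$, this follows from $\Lambda=O(\nu\ln\nu)=O(\varepsilon\mu)$. For arbitrary $A$, the quantities $\varepsilon$ and $\Lambda$ depend only on $A$ and $k$ once $L\ge k$. Hence $\Lambda\le\varepsilon L$ for large enough $n$.

Set $r=\lfloor(k-\varepsilon k-1)/\nu\rfloor$, so that $r\nu\ge(1-3\varepsilon)k$.

*Large rows.* Let $\|M\|=1$. At most $\varepsilon k$ rows of $M$ have squared norm exceeding $1/(\varepsilon k)$. Include the corresponding coordinate vectors as columns of $X$. Let $M'$ be $M$ with these rows set to zero. The columns of $M-M'$ then lie in the span of $X$.

*The remaining rows.* Let $o_1,\dots,o_k$ be a uniformly random orthonormal basis of $\mathbb R^k$, and put $v_{ij}=\langle M_i',o_j\rangle$. Define
$$v_-=\sqrt{\frac{\varepsilon}{nk}},\qquad v_+=\frac1{\varepsilon k},\qquad T=\Lambda+\ln\frac{v_+}{v_-}.$$
By (8),
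$$T=\Lambda+\tfrac L2+\tfrac32\ln(1/\varepsilon)=\tfrac L2(1+O(\varepsilon)).$$
Independently, choose $\ln\lambda$ uniformly in $[-\ln v_+,\ \Lambda-\ln v_-]$. For any fixed $v$ with $v_-\le|v|\le v_+$, the event $\lambda|v|\in\Omega$ has probability $\operatorname{len}\Omega/T$.

For each $j\le r$, round the entries of $\lambda M'o_j$ to their nearest values in $\ell(A^\nu)$, a set that contains $0$. Because $\ell$ is linear, the rounded vector is a linear combination of $\nu$ vectors in $A^n$. Include these as columns of $X$. At most $1+\varepsilon k+r\nu\le k$ columns have now been used, and any others are arbitrary.

For $j\le r$, approximate $M'o_j$ by the rounded vector divided by $\lambda$. For $j>r$, approximate it by zero. Summing the squared errors gives
$$\|\Pi_XM\|^2\ge1-\|M'\|^2+(1-m^{-2})\sum_{j\le r}\sum_iv_{ij}^2\,\mathbf 1\{\lambda|v_{ij}|\in\Omega\}.\tag{9}$$

*Averaging.* We have $\mathbb Ev_{ij}^2=\|M_i'\|^2/k$ and $\mathbb Ev_{ij}^4\le3\|M_i'\|^4/k^2$. Since $\|M_i'\|^2\le1/(\varepsilon k)$,
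$$\mathbb E\,v_{ij}^2\mathbf 1\{|v_{ij}|>v_+\}\le\frac{3\varepsilon\|M_i'\|^2}{k},\qquad \mathbb E\,v_{ij}^2\mathbf 1\{|v_{ij}|<v_-\}\le\frac{\varepsilon}{nk}.$$
Put
$$\gamma=(1-m^{-2})\,\frac{r\operatorname{len}\Omega}{kT}\le1.$$
Taking expectations in (9) yields
$$\mathbb E\|\Pi_XM\|^2\ge1-\|M'\|^2+\gamma(\|M'\|^2-4\varepsilon)\ge\gamma(1-4\varepsilon).$$
Finally, $\ln\nu=\ln\mu-O(\ln\ln\mu)$ and $m=\Theta(\ln\mu)$. Lemma 3 therefore gives
$$L\gamma(1-4\varepsilon)\ge(1-O(\varepsilon))\bigl(d(A)\ln\nu-O(\ln m)\bigr)=d(A)\ln\mu-O(\ln\ln\mu).$$
Some realization of $X$ is at least as good as the average, and (2) completes the proof. ∎

## Appendix D. Bounded condition number

**Proof of Theorem 4.** After scaling, the format is a subset of $\{-h,\dots,h\}$ for some integer $h$. Every admissible scale is a positive multiple of a matrix $B$ with singular values in $[1,K]$. We first bound $\Gamma(\mathcal C_B)$ for such $B$.

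Codewords have norm at most $hK\sqrt k$, so $G_{\mathcal C_B}(\sigma)\le2hKk/\sigma$. For small scales, use Jensen's inequality, bound the maximum by a sum, and note that $\|B^\top x\|\ge\|x\|$:
$$e^{G_{\mathcal C_B}(\sigma)/4}\le\sum_{z\in\mathcal C_B}\mathbb E\exp\left(\frac{\langle g,z\rangle}{2\sigma}-\frac{\|z\|^2}{4\sigma^2}\right)\le\sum_{x\in\mathbb Z^k}e^{-\|x\|^2/(8\sigma^2)}\le(1+\sqrt{8\pi}\,\sigma)^k.$$
Thus $G_{\mathcal C_B}(\sigma)\le21k\sigma$, and the scales outside $[1,K]$ contribute $O(k)$ in total. Lemma 2 with $p=k$, $\Omega=[1,K]$ and $\eta=1/\ln\ln K$ now gives
$$\Gamma(\mathcal C_B)\le\beta k/2,\qquad \beta=\ln\ln K+O(\ln\ln\ln K).$$

The set of such matrices $B$ contains a $1/(3L)$-net in operator norm of size at most $(1+6KL)^{k^2}$. If $X\neq0$, then
$$1\le\|X\|\le\|XB\|\le hK\sqrt{nk}.$$
Choose a net point $B'$ within $1/(3L)$ of $B$. Choose an integer power $\lambda$ of $1+1/(3L)$ with $1-1/(3L)\le\lambda\|XB\|\le1$. Then $\lambda XB'$ is within $1/L$ of $XB/\|XB\|$.

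Since $\ln K\le L$, only $O(L(L+\ln k))$ values of $\lambda$ occur. The codebooks $\mathcal C_{\lambda B'}$ therefore number $\exp(O(k^2L))$. Moreover, $\beta=O(\ln L)$ and $L\to\infty$. Lemma B2 bounds the squared cosine of the covering objective by $(\beta+1)/L$. ∎
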